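# A Theory of Task-Free Transfer Attacks: Smooth Models on Power-Law Manifolds

Claude

*Autonomous unpublished manuscript*

The manifold attack model of Chen and Liu [1] explains transfer-based attacks by postulating that different classifiers share a factor that changes sign near the data. This article derives such a factor from training. We study $m$-dimensional data manifolds of smoothness $s>1$ whose fine structure follows a power law down to below the class separation $\lambda$. This takes an ambient dimension of order $\lambda^{-m}$ or more. From the unlabeled manifold alone, we construct perturbations of size $O(\lambda^s)\ll\lambda$. They act in the same way on smooth kernel machines and on suitably norm-regularized networks with smooth activations, all trained with the squared loss. On every $\lambda$-separated task, one perturbation imitates, at most inputs, a move of order $\lambda$ along the manifold. On tasks made of randomly labeled small cells, another gives the true class the lowest score with probability close to one. For kernel ridge regression on translation manifolds, the radius $\lambda^s$ is optimal. It is attained when the kernel is smoother than the data and is unattainable when the kernel is rougher.

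Section A discusses the problem and states the main theorem. Section B proves it. Section C establishes the smoothness threshold.

## A Discussions

### A.1 What would it take to derive the manifold attack model?

In [1], a classifier is a product $f_b\cdot\phi$ of a semantic classifier and a concentration multiplier. The transfer result of that paper, Proposition 4.7, gives the source and the target the same $\phi$. It therefore predicts points close to the data that fool classifiers *whatever task they have learned*. Shamir et al. [2] likewise leave transferability as the main open problem of their dimpled manifold model, and suggest that the shape of the manifold may account for it. Both works lead to one question.

*Does the shape of the data manifold alone determine adversarial examples of trained models?*

A positive answer should exhibit a perturbation that is:

- **(Criterion 1)** computed without the model and without the labels,
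- **(Criterion 2)** much smaller than the distance between the classes, and
- **(Criterion 3)** provably effective against trained models of different architectures.

To our knowledge, no earlier theorem meets all three criteria.

**Model-dependent perturbations** For data in a linear subspace, Melamed et al. [3] prove that trained two-layer networks have off-subspace adversarial examples. Rabinovich and Weiss [4] treat any architecture with a linear first layer. These perturbations are read from the random initialization of the target itself.

**Label-dependent perturbations** Transferable directions are known for linear classifiers and certain two-layer ReLU networks [5]. They are also known for stationary points of margin maximization on nearly orthogonal data [6, 7]. These directions depend on the task. The shared perturbations of Fawzi et al. [8] come from concentration of measure, in a setting where no classifier is robust.

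**Ideas we borrow** Tanay and Griffin [9] and Ilyas et al. [10] attribute adversarial examples to small but predictive features. Combining the coarse part of one input with the fine part of another is the hybrid image of Oliva et al. [11]. Theorem B.2 is a local, dimension-free relative of Bony's paralinearization [12], and Definition B.1 imitates Pietsch domination [13]. Section C uses the single-big-jump principle for heavy-tailed walks [14].

### A.2 The setting and the main theorem

Fix $s>1$, $\eta\in(0,1/2]$ and the number of classes $k$. Put

$$\sigma=s+m/2,\qquad q=\lceil\sigma\rceil,\qquad J=q\lceil 2+\sigma/\eta\rceil,\qquad U=(-1,2)^m .$$

Natural data are $\Phi(z)$, where $\Phi:U\to\mathbb R^d$ and $z$ has law $D$ on $[0,1]^m$. We write $|\cdot|$ for Euclidean norms and $H^\sigma$ for the $L^2$ Sobolev space.

**Assumption A.1** (Power-law manifold)**.** There are a constant $C_0$ and a resolution $r$ such that:

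- (a) $|\Phi|\le 1/2$, $|\Phi(z)-\Phi(z')|\ge|z-z'|/C_0$, and $\|\langle w,\Phi\rangle\|_{H^\sigma(U)}\le C_0|w|$ for all $w\in\mathbb R^d$.
- (b) $D$ has density at most $C_0$, and $D(B(z,\rho))\ge\rho^m/C_0$ for $z\in\operatorname{supp}D$ and $\rho\le1$.
- (c) For each $g\in H^\sigma(\mathbb R^m)$, some $w$ with $|w|\le C_0\|g\|_{H^\sigma}$ satisfies $\|\langle w,\Phi\rangle-g\|_{L^2(U)}\le r^\sigma\|g\|_{H^\sigma}$.

Part (a) bounds the fine structure of the manifold from above. Part (c) says that this structure is present down to scale $r$.

*Remark* A.2 (An example). For a small constant $c_0$, take

$$\Phi(z)=c_0\big((1+|\xi|)^{-\sigma}(\cos\xi\!\cdot\! z,\ \sin\xi\!\cdot\! z)\big)_{\xi\in\mathbb Z^m,\ |\xi|\le\Omega}.$$

Parseval's identity gives the Sobolev bound in (a), and the frequencies with $|\xi|=1$ give the lower Lipschitz bound. Cutting $g$ off inside $(-\pi,\pi)^m$ and truncating its Fourier series gives (c) with $r\asymp1/\Omega$. The uniform law on a grid of cubes of side $\lambda$ with gaps $\lambda$ satisfies (b), uniformly in $\lambda$. ▲

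**Tasks and training** A task $y:\operatorname{supp}D\to\{1,\dots,k\}$ is *$\lambda$-separated* if points with different labels are at least $\lambda$ apart. By (a), the nearest-class rule is then correct under all perturbations smaller than $\lambda/(2C_0)$.

Let $e_y$ be the one-hot label, and let $D_n$ be the empirical law of training points $z_1,\dots,z_n\in\operatorname{supp}D$. Fix $\varepsilon\in(0,1)$ and put $\mu=\varepsilon^2\lambda^{2\sigma}$. Each coordinate of the score $f:\mathbb R^d\to\mathbb R^k$ is fitted to that of $e_y$ with the empirical squared loss $\mathcal L_n$, by one of three rules.

- **(K) Kernel machines.** The kernel is $K(\langle x,x'\rangle)$, where $K(t)=\sum_j a_jt^j$, $a_j\ge0$, $a_1>0$ and $\sum_j a_jj^{2J+2}<\infty$. Minimize $\mathcal L_n+\mu\|f\|_K^2$, or run gradient flow on $\mathcal L_n$ from zero for time $1/\mu$.
- **(N) Deep networks.** The network is fully connected, of fixed depth and any width. The first weight matrix has Frobenius norm at most 1, and the other hidden matrices have operator norm at most 1. Minimize $\mathcal L_n+\mu|a|^2$ over all layers, where $a$ is the output weight vector.
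- **(W) Two-layer networks with weight decay.** The model is $a_0+\sum_{j\ge1} a_j\psi(\langle w_j,x\rangle+b_j)$, with width at least $\lambda^{-\sigma}$ and $|w_j|\le\lambda^{2\eta-1}$. Minimize $\mathcal L_n+\varepsilon^2\lambda^\sigma\sum_{j\ge1}(a_j^2+|w_j|^2)$.

In (N) and (W), biases are free, and the activation $\psi$ is nonconstant with bounded derivatives of orders $1,\dots,J+1$. Examples are tanh, softplus and GELU. Any solution within $\varepsilon^2$ of the optimal value is allowed.

Throughout Sections A and B, constants $C$ depend only on $m,s,k,\eta,C_0$ and on the kernel, activation and depth. In particular, they do not depend on $d$, the width or the task.

**The perturbations** For $z\in\operatorname{supp}D$, let $B_z$ be the closed ball of radius $\rho$ around $z$. Let $\Pi_z$ be the orthogonal projection of $L^2(D|_{B_z})$ onto polynomials of degree at most $J$, applied coordinatewise. It splits the manifold into a *coarse part* $P_z=\Pi_z\Phi$ and a *fine part* $R_z=\Phi-P_z$. Define

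$$x(z,z')=P_z(z)+R_z(z'),\qquad x_c(z)=P_z(z)+c\,R_z(z). \tag{A.1}$$

The *hybrid* $x(z,z')$ borrows the fine part of a neighbor. The *mirror point* $x_{-1}(z)$ reverses the fine part. Neither involves a label or a model.

Finally, let $\bar e=(1/k,\dots,1/k)$. The local class imbalance of a task is $\Delta(y)^2=\mathbb E_z|(\Pi_ze_y)(z)-\bar e|^2$, where $z\sim D$.

**Theorem A.3** (Main theorem)**.** *Fix $\varepsilon\in(0,1)$ and $L\ge1$, and let $\lambda$ be sufficiently small. Let Assumption A.1 hold with $r\le\varepsilon\lambda$, let the Wasserstein distance satisfy $W_2(D_n,D)\le\varepsilon\lambda^\sigma$, and set $\rho=L\lambda/\varepsilon^2$.*

*For $|z'-z|\le L\lambda$ and $|c|\le1$, the points (A.1) lie within $C(L/\varepsilon^2)^s\lambda^s$ of $\Phi(z)$. For every $\lambda$-separated task $y$ and every $f$ trained on it by (K), (N) or (W):*

1. $\mathbb E_z|f(\Phi(z))-e_{y(z)}|^2\le C\varepsilon^2$;
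2. $\mathbb E_z\sup_{|z'-z|\le L\lambda}|f(x(z,z'))-f(\Phi(z'))|^2\le C\varepsilon^2$;
3. $\mathbb E_z\sup_{|c|\le1}|f(x_c(z))-\bar e-c\,(e_{y(z)}-\bar e)|^2\le C(\varepsilon^2+\Delta(y)^2)$.

*If $\operatorname{supp}D$ is a union of $\lambda$-separated cells of diameter at most $L\lambda$ with independent uniform labels, then $\mathbb E\,\Delta(y)^2\le C\varepsilon^2$.*

Polynomially many independent samples meet the Wasserstein condition with high probability. Indeed, matching masses on a grid of side $t$ gives $\mathbb EW_2^2\le C(t^2+(nt^m)^{-1/2})$, so $\mathbb EW_2^2\le Cn^{-2/(m+4)}$.

*Remark* A.4 (The multiplier). When $\Delta(y)$ is small, item 3 is the factorization of [1] along the segment $c\mapsto x_c(z)$. The centered score is the semantic classifier $e_y-\bar e$ times a multiplier $c$ common to all these models and tasks. At $c=0$ the classes nearly tie, as in the picture of [2].

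On random cell tasks, Chebyshev's inequality shows that the true class has the lowest score at $c=-1$ with probability at least $1-C\varepsilon^2$. So the same point fools a source and a target that have different architectures, different samples and independent labelings. ▲

*Remark* A.5 (Success rates on arbitrary tasks). Draw $z'$ from $D$ conditioned on $B(z,L\lambda)$. By (b), the law of $z'$ has density at most $C$ with respect to $D$. Items 1 and 2 then show that $f$ assigns the label $y(z')$ to the hybrid with probability at least $1-C\varepsilon^2$. The success rate of this attack is therefore $\mathbb P[y(z')\ne y(z)]\pm C\varepsilon^2$. Up to this error, it depends on the task and not on the model. ▲

*Remark* A.6 (Scope). For finite networks we analyze near-minimizers, and we do not prove that gradient descent finds them. The attacker is assumed to know $\Phi$ and $D$. We construct shared adversarial examples, but make no claim about the gradient direction of a source model. ReLU is not covered by Theorem A.3, and Section C shows that some smoothness is necessary. ▲

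## B Complete Proofs

We first isolate the property of a model that the attack uses.

**Definition B.1** (Gain and bandwidth)**.** Let $\beta\ge1$. A function $f$ on the unit ball of $\mathbb R^d$ is *$(\Gamma,\beta)$-smooth* if some matrix $Q$ with $\|Q\|_F\le\Gamma$ satisfies

$$|\nabla^lf(x)[v_1,\dots,v_l]|\le\beta^{l-1}\,|Qv_1|\,|v_2|\cdots|v_l|$$

for all $|x|\le1$, all vectors $v_i$ and all $1\le l\le J+1$. For vector-valued $f$, we require this of each coordinate.

Since derivatives are symmetric, $Q$ may be placed on any one argument. The next theorem says that such a model processes the coarse and fine parts of its input separately, and is linear in the fine part. It involves no task and no training.

**Theorem B.2** (Coarse–fine law)**.** *Let Assumption A.1(a,b) hold and let $\rho\le1/C$. Let $f$ be $(\Gamma,\beta)$-smooth with $\beta\le\rho^{\eta-1}$, and write $h=f\circ\Phi$. Define*

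$$E(z)=\sup_{u,u'\in B_z,\ |c|\le1}\Big|f\big(P_z(u)+cR_z(u')\big)-(\Pi_zh)(u)-c\,(h-\Pi_zh)(u')\Big|.$$

*Then $\|E\|_{L^2(D)}\le C\,\Gamma\beta\rho^{\sigma+1}$.*

*Proof of Theorem B.2.* It suffices to treat scalar $f$. We drop the subscript from $\Pi_z,P_z,R_z$.

**Step 1: polynomial estimates.** Rescale $B_z$ to the unit ball. By (b), the normalized restriction of $D$ then has density at most $C_0^2$. The set of such probability densities is weak-* compact, and a nonzero polynomial vanishes only on a null set. Hence the corresponding $L^2$ norms on polynomials of degree at most $J$ are uniformly equivalent to any fixed norm. For every multi-index $\alpha$, this gives

$$\rho^{|\alpha|}\sup_{B_z}|\partial^\alpha\Pi g|\le C\Big(\frac1{D(B_z)}\int_{B_z}|g|^2\,dD\Big)^{1/2}\le C\sup_{B_z}|g|. \tag{B.1}$$

Testing against unit vectors extends this to vector-valued $g$ with the same constant.

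Let $[g]_z$ be the top-order $H^\sigma$ seminorm on $B_z$, which is the Slobodeckij seminorm if $\sigma\notin\mathbb N$. On the unit ball, the Bramble–Hilbert lemma bounds the $H^\sigma$ distance from $g$ to polynomials of degree at most $q-1$ by a constant times this seminorm [15]. Since $s>1$, $H^\sigma$ embeds in $C^1$. After rescaling, some polynomial $T$ of degree at most $q-1$ therefore satisfies

$$\sup_{B_z}\big(|g-T|+\rho|\nabla(g-T)|\big)\le C\rho^s[g]_z. \tag{B.2}$$

A given point, or pair of points, lies in $B_z$ for a set of centers of mass at most $C\rho^m$. By Fubini's theorem,

$$\mathbb E_z[g]_z^2\le C\rho^m\|g\|_{H^\sigma(U)}^2. \tag{B.3}$$

**Step 2: the sizes of the two parts.** For a unit vector $w$, apply (B.2) to $g=\langle w,\Phi\rangle$. We have $\langle w,R\rangle=(1-\Pi)(g-T)$, so (a) and (B.1) give

$$|R|\le C\rho^s,\qquad\|\nabla R\|_{\rm op}\le C\rho^{s-1}\qquad\text{on }B_z. \tag{B.4}$$

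By (a) and Sobolev embedding, $\Phi$ is $C$-Lipschitz. Applying (B.1) to $\Phi-\Phi(z)$ gives

$$\rho^{|\alpha|}\,|\partial^\alpha(P-\Phi(z))|\le C\rho\qquad\text{on }B_z,\text{ for all }\alpha. \tag{B.5}$$

In particular, every point at which we evaluate $f$ is within $C\rho$ of $\Phi(z)$, and so lies in the unit ball.

Let $Q_i$ be the rows of $Q$, and set $A(z)=\rho^s\big(\sum_i[\langle Q_i,\Phi\rangle]_z^2\big)^{1/2}$. By (B.3) and (a),

$$\|A\|_{L^2(D)}\le C\Gamma\rho^\sigma. \tag{B.6}$$

Applying (B.2) row by row gives a vector polynomial $T$ of degree at most $q-1$ with $|Q\Phi-T|\le CA(z)$ on $B_z$. We have $QR=(1-\Pi)(Q\Phi-T)$. For $|\alpha|\ge q$, we also have $Q\partial^\alpha P=\partial^\alpha\Pi(Q\Phi-T)$. Thus (B.1) yields

$$|QR|\le CA(z),\qquad\rho^{|\alpha|}|Q\partial^\alpha P|\le CA(z)\quad(|\alpha|\ge q). \tag{B.7}$$

Put $\mathcal E=\beta\rho\,(A(z)+\Gamma\rho^\sigma)$. By (B.6), it remains to prove $E(z)\le C\mathcal E$.

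**Step 3: $f$ is nearly linear in the fine part.** Let $w_z=\nabla f(\Phi(z))$. Then

$$f(P(u)+cR(u'))-f(P(u))-c\langle w_z,R(u')\rangle=c\int_0^1\big\langle\nabla f(P(u)+tcR(u'))-w_z,\ R(u')\big\rangle\,dt.$$

The two gradients are taken at points within $C\rho$ of each other. Use Definition B.1 with $l=2$, placing $Q$ on $R(u')$. The integrand is at most $C\beta\rho|QR(u')|$ in absolute value, so

$$f(P(u)+cR(u'))=f(P(u))+c\langle w_z,R(u')\rangle+O(\mathcal E). \tag{B.8}$$

**Step 4: $f\circ P$ is nearly a polynomial.** By the chain rule, a derivative of $f\circ P$ of order $J+1$ is a sum of at most $C$ terms

$$\nabla^lf(P)[\partial^{\alpha_1}P,\dots,\partial^{\alpha_l}P],\qquad|\alpha_i|\ge1,\quad\textstyle\sum_i|\alpha_i|=J+1.$$

The term with $l=1$ vanishes because $\deg P\le J$. Multiply each remaining term by $\rho^{J+1}$, and recall that $\beta\rho\le\rho^\eta\le1$. There are two cases.

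1. Some $|\alpha_i|\ge q$. Place $Q$ on that argument. By (B.5) and (B.7), the term is at most $CA(z)(\beta\rho)^{l-1}\le C\mathcal E$.
2. All $|\alpha_i|<q$. Then $l\ge J/q\ge2+\sigma/\eta$. By (B.5), the term is at most $C\Gamma\rho(\beta\rho)^{l-1}\le C\Gamma\beta\rho^{2+\sigma}\le C\mathcal E$.

By Taylor's theorem, $f\circ P$ is within $C\mathcal E$ of a polynomial of degree at most $J$ on $B_z$. Hence (B.1) gives

$$\Pi(f\circ P)=f\circ P+O(\mathcal E)\qquad\text{on }B_z. \tag{B.9}$$

**Step 5: conclusion.** Taking $u=u'$ and $c=1$ in (B.8) gives $h=f\circ P+\langle w_z,R\rangle+O(\mathcal E)$. Apply $\Pi$, and use $\Pi R=0$, (B.1) and (B.9). We obtain

$$\Pi h=f\circ P+O(\mathcal E),\qquad h-\Pi h=\langle w_z,R\rangle+O(\mathcal E).$$

Substituting both identities into (B.8) gives $E(z)\le C\mathcal E$. □

For $\rho\asymp\lambda$, the error in Theorem B.2 vanishes when $\Gamma=O(\lambda^{-\sigma})$ and $\beta\ll1/\lambda$. We now show that training produces these parameters.

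**Proposition B.3.** *Under the hypotheses of Theorem A.3, every trained model is $(C\lambda^{-\sigma},\lambda^{2\eta-1})$-smooth and satisfies $\|f\circ\Phi-e_y\|_{L^2(D)}\le C\varepsilon$.*

*Proof of Proposition B.3.* Fix an output coordinate $i$.

**Step 1: each penalty controls the gain.** In (K), write $f=\sum_j\langle\theta_j,x^{\otimes j}\rangle$ with symmetric tensors $\theta_j$ and $\|f\|_K^2=\sum_j\|\theta_j\|_F^2/a_j$. The sums run over $a_j>0$. For unit vectors $v_2,\dots,v_l$,

$$|\nabla^lf(x)[v_1,\dots,v_l]|\le\sum_{j\ge1}j^l\|\theta_j(v_1,\cdot)\|_F\le C\Big(\sum_{j\ge1}\frac{\|\theta_j(v_1,\cdot)\|_F^2}{a_j}\Big)^{1/2}.$$

The last sum is a quadratic form in $v_1$ with trace at most $\|f\|_K^2$. So $f$ is $(C\|f\|_K,1)$-smooth.

In (N), write $f=a_0+\langle a,G(W_1x)\rangle$. The $l$-th derivative of a coordinatewise activation has operator norm at most $\sup|\psi^{(l)}|$. Thus the derivatives of $G$ are bounded independently of the width. Taking $Q=C|a|W_1$ shows that $f$ is $(C|a|,1)$-smooth.

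In (W), let $\beta=\lambda^{2\eta-1}$ and $S=\sum_j|a_j||w_j|$. For unit vectors $v_2,\dots,v_l$,

$$|\nabla^lf(x)[v_1,\dots,v_l]|\le C\beta^{l-1}\sum_j|a_j||\langle w_j,v_1\rangle|\le C\beta^{l-1}\Big(S\sum_{w_j\ne0}\frac{|a_j|\langle w_j,v_1\rangle^2}{|w_j|}\Big)^{1/2}.$$

The quadratic form in parentheses has trace $S^2$. So $f$ is $(CS,\beta)$-smooth.

In all three cases, a penalty of at most $C\varepsilon^2$ implies $(C\lambda^{-\sigma},\lambda^{2\eta-1})$-smoothness. For such a model, the residual $f\circ\Phi-\mathbf 1_{y=i}$ is $C\lambda^{-\sigma}$-Lipschitz on $\operatorname{supp}D$, because the task is $\lambda$-separated. Its norms in $L^2(D)$ and $L^2(D_n)$ therefore differ by at most

$$C\lambda^{-\sigma}W_2(D_n,D)\le C\varepsilon. \tag{B.10}$$

**Step 2: a comparison model.** Mollify the indicator of the $\lambda/2$-neighborhood of class $i$ at scale $\lambda/4$. The result $g$ equals $\mathbf 1_{y=i}$ on $\operatorname{supp}D$, and $\|g\|_{H^\sigma}\le C\lambda^{-\sigma}$. By (c), there is $w$ with $|w|\le\Lambda:=C\lambda^{-\sigma}$ such that $v=\langle w,\Phi\rangle$ satisfies $\|v-g\|_{L^2(U)}\le C\varepsilon$.

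For (K), take $f^*(x)=\langle w,x\rangle$, which has norm $|w|/\sqrt{a_1}$.

For (N) and (W), choose $b_*$ with $\psi'(b_*)\ne0$. Use a chain of single neurons with first weight $w/\Lambda$ and later hidden weights 1. Choose the biases so that every preactivation equals $b_*$ at $x=0$. The chain computes $\chi(\langle w,x\rangle/\Lambda)$ for a fixed function $\chi$ with $\chi'(0)\ne0$ and bounded $\chi''$. Set

$$f^*(x)=\Lambda\,\frac{\chi(\langle w,x\rangle/\Lambda)-\chi(0)}{\chi'(0)}.$$

In (W), divide the output weight equally among $\lceil\lambda^{-\sigma}\rceil$ copies of the neuron.

We have $|f^*\circ\Phi-v|\le Cv^2/\Lambda$. The Gagliardo–Nirenberg inequality on $U$ gives

$$\|v\|_\infty\le C\|v\|_{L^2}^{1-m/(2\sigma)}\|v\|_{H^\sigma}^{m/(2\sigma)}\le C\lambda^{-m/2}.$$

Hence $\|f^*\circ\Phi-v\|_{L^2(U)}\le C\lambda^s\le C\varepsilon$. In each case, $f^*$ has penalty at most $C\varepsilon^2$. By (b) and (B.10), also $\mathcal L_n(f^*)\le C\varepsilon^2$.

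**Step 3: the trained model.** Comparison with $f^*$ shows that every near-minimizer has loss and penalty at most $C\varepsilon^2$. For gradient flow, convexity gives $\frac{d}{dt}\frac12\|f_t-f^*\|_K^2\le\mathcal L_n(f^*)-\mathcal L_n(f_t)$. Since the loss decreases along the flow,

$$t\,\mathcal L_n(f_t)+\tfrac12\|f_t-f^*\|_K^2\le t\,\mathcal L_n(f^*)+\tfrac12\|f^*\|_K^2.$$

At $t=1/\mu$ this gives the same two bounds. Step 1 and (B.10) finish the proof. □

*Proof of Theorem A.3.* The distance bounds follow from (B.4), and item 1 is Proposition B.3.

For small $\lambda$ we have $\lambda^{2\eta-1}\le\rho^{\eta-1}$, so Theorem B.2 applies. It gives

$$\|E\|_{L^2(D)}\le C(L/\varepsilon^2)^{\sigma+1}\lambda^{2\eta}\le\varepsilon.$$

Write $\|g\|_z^2=D(B_z)^{-1}\int_{B_z}|g|^2dD$. By (b) and Fubini's theorem,

$$\mathbb E_z\|g\|_z^2\le C\|g\|^2_{L^2(D)}. \tag{B.11}$$

For item 2, take $u=z$, $u'=z'$ and $c=1$ in Theorem B.2. With (B.1), this gives

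$$|f(x(z,z'))-h(z')|\le|\Pi_zh(z)-\Pi_zh(z')|+E(z)\le C\frac{L\lambda}{\rho}\|h\|_z+E(z).$$

Now use $L\lambda/\rho=\varepsilon^2$, (B.11) and $\|h\|_{L^2(D)}\le C$.

For item 3, take $u=u'=z$. Then

$$|f(x_c(z))-c\,h(z)-(1-c)\Pi_zh(z)|\le E(z).$$

By item 1, (B.1) and (B.11), replacing $h$ by $e_y$ in both places costs at most $C\varepsilon$ in $L^2(D)$. Replacing $\Pi_ze_y(z)$ by $\bar e$ costs at most $2\Delta(y)$. Both bounds are uniform in $c$.

For the last claim, expand $\Pi_z$ in an orthonormal polynomial basis. By (B.1) and (b), $\Pi_zg(z)=\int_{B_z}\pi_z\,g\,dD$ with $|\pi_z|\le C\rho^{-m}$ and $\int_{B_z}\pi_z\,dD=1$. Set $\pi_z=0$ outside $B_z$. With independent uniform labels, $\Pi_ze_y(z)$ has mean $\bar e$ and total variance at most

$$\sum_{\text{cells }I}\Big(\int_I\pi_z\,dD\Big)^2\le\Big(\max_I\int_I|\pi_z|\,dD\Big)\int|\pi_z|\,dD\le C(L\lambda/\rho)^m\le C\varepsilon^2.\qquad\square$$

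*Remark* B.4 (The bandwidth exponent is sharp). In Remark A.2, a fixed smooth function of $2m$ input coordinates recovers $z$. Composing it with the functions $g$ from Step 2 of Proposition B.3 gives a $(C/\lambda,C/\lambda)$-smooth model that is correct within a radius of order $\lambda$. So the attack works against all accurate models of gain $O(\lambda^{-\sigma})$ and bandwidth $\lambda^{2\eta-1}$, for each $\eta\in(0,1/2]$, but can fail at bandwidth of order $1/\lambda$. ▲

## C Analyses of Kernel Machines on Translation Manifolds

This section determines how much smoothness the phenomenon needs. The data are the shifts of one signal with a power-law spectrum.

Let $p$ be a symmetric probability distribution on $\mathbb Z^m$ with $p_\xi\asymp(1+|\xi|)^{-m-2s}$, where $s>1$. Give the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ its uniform probability measure, and let

$$\Phi(z)=\sum_\xi\sqrt{p_\xi}\,e^{i\xi\cdot(\,\cdot\,-z)}\in L^2(\mathbb T^m).$$

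This is a bi-Lipschitz embedding into the unit sphere. Let $M_\omega$ negate the Fourier coefficients with $|\xi|>\omega$. It is one fixed orthogonal map, and $\|M_\omega\Phi(z)-\Phi(z)\|\asymp\omega^{-s}$.

Let $K(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $a_1>0$. We say that $K$ has *order* $\nu\in(0,\infty)$ if $a_j=O(j^{-1-\nu})$ and $a_j\asymp j^{-1-\nu}$ for large even $j$. It has order $\infty$ if $a_j$ decays faster than every power. Constants in this section depend on $p$ and $K$.

**Theorem C.1** (The exact multiplier)**.** *Let $K$ have order $\nu>s$. There are $L_0,\gamma,C>0$ such that, for each $\omega\ge1$, some $\phi_\omega:\mathbb Z^m\to[-1,1]$ has the following properties. Every finite sum $f=\sum_i\alpha_iK(\langle\Phi(z_i),\cdot\rangle)$, with $h=f\circ\Phi$, satisfies*

$$f(M_\omega\Phi(z))=\sum_\xi\phi_\omega(\xi)\,\hat h(\xi)\,e^{i\xi\cdot z}.$$

*Moreover, $1-\phi_\omega(\xi)\le C((1+|\xi|)/\omega)^{m+2s}$ for all $\xi$, and $1+\phi_\omega(\xi)\le C\omega^{-\gamma}$ for $|\xi|\ge L_0\omega$.*

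Thus negating the high frequencies of the input nearly negates the high frequencies of the learned function, for any sample, loss and coefficients.

*Proof of Theorem C.1.* We use only the upper bound on $a_j$, so we may take $\nu$ finite. Let $X_1,X_2,\dots$ be independent with law $p$. Put $S_j=X_1+\dots+X_j$ and $N_j=\#\{i\le j:|X_i|>\omega\}$. Expanding the powers in $K$ gives

$$K(\langle\Phi(u),\Phi(z)\rangle)=\sum_\xi\kappa(\xi)e^{i\xi\cdot(z-u)},\qquad\kappa(\xi)=\sum_ja_j\mathbb P[S_j=\xi]\ge a_1p_\xi. \tag{C.1}$$

Replacing $\Phi(z)$ by $M_\omega\Phi(z)$ inserts the sign $(-1)^{N_j}$. The claimed identity therefore holds with

$$\phi_\omega(\xi)=\kappa(\xi)^{-1}\sum_ja_j\,\mathbb E\big[(-1)^{N_j}\mathbf 1_{S_j=\xi}\big].$$

Conditioning on all steps but one gives $\mathbb P[S_j=\xi,\,N_j\ge1]\le j\max_{|\xi'|>\omega}p_{\xi'}$. Since $\sum_j ja_j<\infty$, the first bound follows from (C.1).

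For the second bound, choose $\zeta\in(0,1)$ with $(2-\zeta)(\nu+m/2)>m+2s$, and let $L_0=\sqrt m\,(m+2s+1)/\zeta$. Fix $|\xi|\ge L_0\omega$. We split $\sum_ja_j\mathbb P[S_j=\xi,\,N_j\text{ even}]$ into three parts.

1. *Walks with $j>|\xi|^{2-\zeta}$.* The steps are centered, with finite variance and full support. The local limit theorem [16] says that $\mathbb P[S_j=\xi]$ equals the matching Gaussian density up to $o(j^{-m/2})$, uniformly in $\xi$. It is thus at most $Cj^{-m/2}$. These walks contribute at most $C|\xi|^{-(2-\zeta)(\nu+m/2)}$.

2. *Shorter walks with all $|X_i|\le b:=|\xi|/L_0$.* Some coordinate of $S_j$ has absolute value at least $t=|\xi|/\sqrt m$. The truncated steps $X_i\mathbf 1_{|X_i|\le b}$ are centered by symmetry. By Bennett's inequality [17], a sum of independent centered variables bounded by $b$, with total variance at most $V$, reaches $t$ with probability at most $(eV/(bt))^{t/b}$. Here $V\le C|\xi|^{2-\zeta}$. These walks contribute at most $C|\xi|^{-\zeta L_0/\sqrt m}=C|\xi|^{-m-2s-1}$.

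3. *Shorter walks with some $|X_i|>b$.* Since $b\ge\omega$ and $N_j$ is even, another step exceeds $\omega$. Condition on all steps except $X_i$, and sum over $i$. The probability is at most $Cj|\xi|^{-m-2s}\min(1,j\omega^{-2s})$. Fix $0<\vartheta<\min(1,\nu-1)$. Since $\sum_j a_jj^{1+\vartheta}<\infty$, these walks contribute at most $C|\xi|^{-m-2s}\omega^{-2s\vartheta}$.

The sum of the three parts equals $\kappa(\xi)(1+\phi_\omega(\xi))/2$. Dividing by $\kappa(\xi)\ge a_1p_\xi$ proves the bound. □

We now compare $M_\omega$ with all attacks that do not know the task. Divide $\mathbb T^m$ into $N^m$ cubes of side $\lambda=2\pi/N$, and let $y$ give them independent uniform signs. All but an $O(t)$ fraction of points are at distance at least $t\lambda$ from the other class, so $\lambda$ again plays the role of the class separation.

A *task-free attack of radius $\delta$* maps $x=\Phi(z)$ to a unit vector $\tilde x$ with $\|\tilde x-x\|\le\delta$. It may use the manifold, the kernel, the training inputs and the label $y(z)$, but nothing else about $y$. Its success rate is $\mathbb P[y(z)f(\tilde x)\le0]$, taken over the labels, the sample and uniform $z$.

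**Theorem C.2** (Smoothness threshold)**.** *Let $K$ have order $\nu\notin\{1,s\}$, fix $\varepsilon\in(0,1)$, and let $\lambda$ be sufficiently small. Let $f$ be the kernel ridge regression estimator with ridge $\mu=c_\varepsilon\lambda^{m+2\min(s,\nu)}$, for a suitable $c_\varepsilon>0$. Train it on $n$ uniform samples, with $n$ sufficiently large in terms of $\lambda$ and $\varepsilon$. Then $\mathbb E\|f\circ\Phi-y\|_{L^2}^2\le C\varepsilon^2$, and:*

1. *If $\nu>s$, the attack $M_\omega$ with $\omega=\varepsilon^2/\lambda$ has radius at most $C_\varepsilon\lambda^s$ and success rate at least $1-C\varepsilon^2$.*
2. *Every task-free attack of radius $\delta$ has success rate at most $C\varepsilon^2+C_\varepsilon(\delta/\lambda^\theta)^{2\min(\nu,1)}$, where*

$$\theta=\begin{cases}s,&\nu>s,\\ \nu,&1<\nu<s,\\ 1,&\nu<1.\end{cases}$$

*Proof of Theorem C.2.* We begin with accuracy. We claim that

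$$\kappa(\xi)\ge C^{-1}(1+|\xi|)^{-m-2\min(s,\nu)}. \tag{C.2}$$

For $\nu>s$, and for bounded $\xi$, this follows from (C.1). Otherwise, the local limit theorem gives $\mathbb P[S_j=\xi]\ge C^{-1}|\xi|^{-m}$ for $|\xi|^2\le j\le2|\xi|^2$. Summing against $a_j$ over the even $j$ in this range proves (C.2).

Independence of the labels gives $\mathbb E|\hat y(\xi)|^2=N^m|\hat{\mathbf 1}_I(\xi)|^2$, where $I$ is one cube. This is a product of one-dimensional probability distributions, each bounded by $\min(1/N,\,CN/\xi_i^2)$. Hence, for $\Omega\ge1$,

$$\sum_{|\xi|\le\Omega}\mathbb E|\hat y(\xi)|^2\le C(\lambda\Omega)^m,\qquad\sum_{|\xi|>\Omega}\mathbb E|\hat y(\xi)|^2\le\frac{C}{\lambda\Omega}. \tag{C.3}$$

For fixed $\mu$, the law of large numbers in Hilbert space shows that $f$ converges to the population solution as $n\to\infty$. The convergence also holds in mean square, since $\|f\|_K\le\mu^{-1/2}$. The population solution has Fourier coefficients $\kappa\hat y/(\kappa+\mu)$ on the manifold.

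Take $\Omega=1/(\varepsilon^2\lambda)$. By (C.2), we can choose $c_\varepsilon$ so that $\mu\le\varepsilon\kappa(\xi)$ for $|\xi|\le\Omega$. The second bound in (C.3) then gives $\mathbb E\|h-y\|^2\le C\varepsilon^2$ for large $n$, where $h=f\circ\Phi$.

For item 1, Theorem C.1 gives

$$\|f\circ M_\omega\circ\Phi+y\|\le\|h-y\|+2\Big(\sum_{|\xi|<L_0\omega}|\hat y(\xi)|^2\Big)^{1/2}+C\omega^{-\gamma}.$$

By (C.3), the right side has mean square at most $C\varepsilon^2$ for small $\lambda$. Chebyshev's inequality gives the success rate.

For item 2, condition on $z$ and on the training inputs $x_i$. For large $n$, with probability at least $1-\varepsilon^2$, every cube contains at most $2nN^{-m}$ samples. Suppose first that $\tilde x$ does not depend on $y(z)$.

Let $\Psi$ be the feature map of $K$, and put $v=\Psi(\tilde x)-\Psi(x)$. Since $\langle x,\tilde x\rangle\ge1-\delta^2/2$,

$$\|v\|^2=2\sum_ja_j\big(1-\langle x,\tilde x\rangle^j\big)\le\sum_ja_j\min(4,j\delta^2)\le C\delta^{2\min(\nu,1)}.$$

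Define the operator $Sv=n^{-1/2}(\langle\Psi(x_i),v\rangle)_{i\le n}$, and let $g=(SS^*+\mu)^{-1}Sv$. The ridge formula and the singular value decomposition of $S$ give

$$f(\tilde x)-f(x)=n^{-1/2}\sum_iy_ig_i,\qquad|g|^2\le\frac{\|v\|^2}{4\mu}.$$

Average over the independent cube labels, and apply the Cauchy–Schwarz inequality within each cube:

$$\mathbb E_y\big(f(\tilde x)-f(x)\big)^2=\frac1n\sum_I\Big(\sum_{i:\,z_i\in I}g_i\Big)^2\le2N^{-m}|g|^2\le C_\varepsilon\frac{\delta^{2\min(\nu,1)}}{\lambda^{2\min(s,\nu)}}.$$

An attack that uses $y(z)$ chooses between two points that are independent of $y$, which at most doubles this bound.

Success requires $|f(x)-y(z)|\ge1/2$ or $|f(\tilde x)-f(x)|\ge1/2$. Chebyshev's inequality and $\theta=\min(s,\nu)/\min(\nu,1)$ finish the proof. □

*Remark* C.3 (Activations). The infinite-width two-layer kernels of tanh, softplus and GELU are smooth on $[-1,1]$ and have order $\infty$. Their task-free radius is of exact order $\lambda^s$ for every $s>1$.

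For two-layer ReLU networks, let $K_0(t)=\frac12+\frac1\pi\arcsin t$. Training only the output layer gives a kernel $K_1$ with $K_1'=K_0$ [18], which has order $3/2$. The attack at radius $O(\lambda^s)$ therefore works for it when $1<s<3/2$. The tangent kernel $tK_0+K_1$ [19] has order $1/2$, so task-free attacks of radius $o(\lambda)$ succeed against it with probability at most $C\varepsilon^2+o(1)$.

In this setting, the task-independent sign change postulated in [1] occurs at radius $\lambda^s$ when the kernel is smoother than the data, and does not occur at that radius when the kernel is rougher. ▲
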